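# Bregman forward-backward seeking of Nash equilibria in cocoercive games on arbitrary compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every compact convex feasible set, we construct a Legendre function whose domain is the relative interior of the set and for which the Bregman forward-backward iteration converges in every β-cocoercive game, with any constant step size in (0, 2β). No equilibrium needs to be interior. If none is, the limit is the equilibrium that minimizes a prescribed smooth strongly convex function. Our Legendre function couples the agents, and this cannot be avoided in general: on a product of two truncated cones, no sum of strongly convex Legendre functions whose domains have the same interiors as the cones guarantees convergence. With a sufficiently small constant step size, the construction also gives convergence in continuous monotone games whose pseudogradient is nonzero at some equilibrium.

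*Keywords:* Nash equilibrium seeking, Bregman splitting, Legendre functions, equilibrium selection

## 1. Introduction

In markets and networks, a Nash equilibrium (NE) often lies on the boundary of the feasible set, because a supplier is not chosen, a link is unused, or a capacity is exhausted. Projected pseudogradient methods reach such equilibria at the cost of one projection per iteration. The Bregman forward-backward (B-FB) splitting [7] needs no projection when the domain of its Legendre function matches the feasible set, since the iterates then stay in the interior.

Ananduta and Grammatico [1] applied the B-FB to cocoercive games and paired the simplex with the negative entropy. Their convergence theorem, like that of [7], assumes a solution in the interior of the domain. They left open the search for other convex sets with suitable Legendre functions. We study the general form of this question: *which compact convex sets admit a Legendre function for which the projection-free B-FB converges in all cocoercive games?*

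The existing theory points toward polytopes. Convergence to boundary solutions is classically derived from Bregman's compatibility conditions, see e.g. [3]. Pauwels [17] proved that a Legendre function that is continuous on a compact domain can satisfy these conditions only if the domain is a polytope. Even on a square, mirror descent can fail to converge for a badly chosen Legendre function [6]. The logarithmic-quadratic method [2] treats polyhedra with a distance that is not of Bregman type. More recently, [9] obtained rates for the objective values with logarithmic barriers, and [8] obtained convergence of the iterates for coordinate-separable kernels under a Kurdyka–Łojasiewicz-type property. Both concern optimization problems.

In this paper, we show that the answer is *all compact convex sets*. We use the function $\varphi=\rho^{-g}$, where $\rho$ is a smooth concave substitute for the distance to the boundary and the exponent $g$ is a strongly convex function. Our results are the following.

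- With this $\varphi$, the B-FB converges in every cocoercive game, for the step sizes of the Euclidean method. If no equilibrium is interior, the limit minimizes $g$ over the equilibria (Theorem 1). Selection is usually obtained by adding vanishing terms to the iteration [5,14], whereas here the iteration is time-invariant.
- If $g>1$ and the pseudogradient is nonzero at some equilibrium, then monotonicity and continuity can replace cocoercivity, under an explicit step-size bound (Theorem 2).
- For agent-separable strongly convex Legendre functions, a class that contains those of [1], the answer is different. On a product of two truncated cones, none of them works (Theorem 3).

Some of our tools are known. The function $\rho$ can be taken to be Lieberman's regularized distance [15]. Our Lyapunov function is, up to sign, the Fenchel coupling of [16] with its possibly infinite constant removed. Concavity of $\rho$ plays the role that exp-concavity of the barrier plays in [9]. To our knowledge, the variable exponent and the resulting convergence mechanism are new.

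### 1.1. Notation and definitions

Norms are Euclidean, $t_+:=\max\{t,0\}$, and $\varphi^*$ is the convex conjugate of $\varphi$. A mapping $F$ is monotone if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. It is $\beta$-cocoercive if this inner product is at least $\beta\|F(x)-F(x')\|^2$. A $\kappa$-Lipschitz gradient of a convex function on $\mathbb R^n$ is $(1/\kappa)$-cocoercive by the Baillon–Haddad theorem [4].

**Definition 1.** A closed proper convex function $\varphi$ is *Legendre* if it is differentiable and strictly convex on $\operatorname{int}\operatorname{dom}\varphi\neq\varnothing$, and $\|\nabla\varphi\|\to\infty$ at the boundary of this set. Its tangent at $x$ and its Bregman distance are
$$\ell_x(q):=\varphi(x)+\langle\nabla\varphi(x),q-x\rangle,\qquad D(q,x):=\varphi(q)-\ell_x(q).$$

The value $\ell_x(q)$ is finite even when $D(q,x)$ is not. With $y=\nabla\varphi(x)$ and $y'=\nabla\varphi(x')$, the three-point identity reads
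$$\ell_{x'}(q)-\ell_x(q)=\langle y-y',x'-q\rangle+D(x',x)=\langle y-y',x-q\rangle-D(x,x').\tag{1}$$

## 2. Nash equilibrium problems with boundary solutions

### 2.1. Nash equilibrium problems

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ to minimize a cost $J_i(x)$ that is convex and differentiable in $x_i$. The collective decision $x=(x_1,\dots,x_N)$ must lie in $\mathcal X\subset\mathbb R^n$. The pseudogradient is $F(x):=(\nabla_{x_i}J_i(x))_{i=1}^N$.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with nonempty interior $\mathcal U$.

A set of lower dimension, such as a simplex, is treated within its affine hull. In that case, $F$ always denotes the component of the pseudogradient parallel to the hull. This preserves monotonicity, cocoercivity, and the solution set
$$\mathcal X^\star:=\{p\in\mathcal X\mid\langle F(p),x-p\rangle\ge0\ \ \forall x\in\mathcal X\}.\tag{2}$$
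If $\mathcal X$ is a product of local sets, then $\mathcal X^\star$ is the set of NEs. With shared constraints, it is the set of variational generalized NEs. For continuous monotone $F$, it is nonempty, compact, and convex. Moreover, by Minty's lemma, $p\in\mathcal X$ belongs to it if and only if $\langle F(q),p-q\rangle\le0$ for all $q\in\mathcal X$ [10].

**Assumption 2.** The mapping $F$ is $\beta$-cocoercive on $\mathcal X$, for some $\beta>0$.

### 2.2. Examples

In the peer-to-peer market of [1, Section 2.4], a consumer can avoid a heavily loaded producer altogether, so the NE need not be interior. If agents choose covariance or density matrices, then every rank-deficient equilibrium is a boundary point, and the feasible set is not a polytope. Nonlinear shared constraints lead to the same situation.

## 3. Nash equilibrium seeking based on a variable-exponent Legendre function

### 3.1. The Legendre function

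Let $d(x)$ be the distance from $x\in\mathcal X$ to the boundary of $\mathcal X$. We choose two functions independently of the game.

**Assumption 3.** The function $g:\mathbb R^n\to\mathbb R$ is $C^2$, positive on $\mathcal X$, and satisfies $\nabla^2g\succeq\sigma I$ for some $\sigma>0$. The function $\rho:\mathcal X\to\mathbb R$ is concave, satisfies $0\le\rho\le d$, and is positive and $C^2$ on $\mathcal U$. Furthermore, $L:=\ln(1/\rho)$ satisfies
$$L\ge1,\qquad \sigma L\ge1+\|\nabla g\|^2/g\qquad\text{on }\mathcal U.\tag{3}$$

Condition (3) is met by scaling $\rho$ down. For $g(x)=2+\frac12\|x\|^2$, it suffices that $\rho\le e^{-3}$. If $\mathcal X$ is defined by strictly feasible concave $C^2$ constraints $c_j\ge0$, then $\rho$ can be a small multiple of $(\sum_j1/c_j)^{-1}$. For a strictly feasible linear matrix inequality $M(x)\succeq0$, it can be a small multiple of $1/\operatorname{tr}M(x)^{-1}$.

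We define
$$\varphi(x):=\rho(x)^{-g(x)}\ \text{ for }x\in\mathcal U,\qquad\varphi(x):=+\infty\ \text{ otherwise}.\tag{4}$$

**Proposition 1.** *Let Assumption 1 hold. For every $g$ as in Assumption 3, there is a function $\rho$ satisfying that assumption. For any such pair, $\varphi$ in (4) is Legendre, $\varphi\ge1$, and*
$$D(q,x)\ge\tfrac12\varphi(x)\|q-x\|^2\qquad\forall q,x\in\mathcal U.\tag{5}$$

**Proof.** See Appendix A. □

The next inequality shows the purpose of the variable exponent. Near the boundary, the tangent at $x$ is very negative at every point where $g$ is smaller than $g(x)$ by a fixed amount.

**Lemma 1.** *Let Assumptions 1 and 3 hold. For $x\in\mathcal U$ and $q\in\mathcal X$,*
$$\frac{\ell_x(q)}{\varphi(x)}\le1+g(x)+L(x)\Big(g(q)-g(x)-\frac\sigma2\|q-x\|^2\Big)-g(x)\frac{\rho(q)}{\rho(x)}.\tag{6}$$
*In particular, with $W:=\varphi L\ge1$ and $\bar g:=\max_{\mathcal X}g$,*
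$$\ell_x(q)+g(x)\varphi(x)\frac{\rho(q)}{\rho(x)}\le(1+2\bar g)W(x).\tag{7}$$

**Proof.** We have $\ell_x(q)/\varphi(x)=1+L(x)\langle\nabla g(x),q-x\rangle+g(x)\langle\nabla L(x),q-x\rangle$. Strong convexity of $g$ bounds the first inner product. Concavity of $\rho$ gives $\langle\nabla L(x),q-x\rangle\le1-\rho(q)/\rho(x)$. This proves (6), and (7) follows from $L\ge1$. □

This yields a Fejér-type convergence principle with no restriction on the shape of $\mathcal X$.

**Proposition 2.** *Let Assumptions 1 and 3 hold, and let $\mathcal S\subset\mathcal X$ be nonempty, closed, and convex. Suppose that all cluster points of $(x^k)\subset\mathcal U$ lie in $\mathcal S$, and that $\ell_{x^k}(p)$ is nondecreasing in $k$ for each $p\in\mathcal S$. Then $(x^k)$ converges. If $\mathcal S\cap\mathcal U=\varnothing$, its limit is the minimizer of $g$ over $\mathcal S$.*

**Proof.** See Appendix B. □

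### 3.2. Convergence in cocoercive games

The normal cone of $\mathcal X$ is trivial on $\mathcal U$. Hence the B-FB iteration $x^{k+1}=(\nabla\varphi+\gamma\mathrm N_{\mathcal X})^{-1}(\nabla\varphi-\gamma F)(x^k)$ takes the following form, which is well defined by Proposition 1.

> **Algorithm 1** B-FB with the Legendre function (4).
>
> **Initialization:** Choose $x^0\in\mathcal U$ and set $y^0=\nabla\varphi(x^0)$.
>
> **Iteration:**
> 1. Each agent $i$ sets $y_i^{k+1}=y_i^k-\gamma\nabla_{x_i}J_i(x^k)$.
> 2. $x^{k+1}$ is the unique solution in $\mathcal U$ of $\nabla\varphi(x)=y^{k+1}$.

Let $x^\star$ denote the unique minimizer of $g$ over $\mathcal X^\star$. Our main result is the following.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\gamma\in(0,2\beta)$. For every $x^0\in\mathcal U$, the sequence generated by Algorithm 1 converges to a point of $\mathcal X^\star$. If $\mathcal X^\star\cap\mathcal U=\varnothing$, the limit is $x^\star$.*

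**Proof.** See Appendix B. □

Theorem 1 does not follow from Proposition 2 alone. The Bregman distance to a boundary equilibrium is infinite, so the usual residuals need not be summable, and the iterates could leave a neighborhood of $\mathcal X^\star$ infinitely often. The proof shows that such excursions are too short for $g(x^k)$ to drop.

**Remark 1.** The average of $\|x^{j+1}-x^j\|^2+\|F(x^j)-F(x^\star)\|^2$ over $j<k$ is $O(k^{-1/(1+\bar g)}\ln k)$, see Appendix B. Scaling $g$ down, and adjusting $\rho$ to satisfy (3), brings the exponent arbitrarily close to $-1$ without changing $x^\star$.

**Remark 2.** On a product of local sets, one can take $g=\sum_ig_i(x_i)$ and $1/\rho=\sum_i1/\rho_i(x_i)$. Step 2 then reads
$$a\nabla g_i(x_i)+b\nabla(1/\rho_i)(x_i)=y_i^{k+1},\qquad a=\varphi L,\quad b=\varphi g\rho.$$
The agents are thus coupled only through two scalars, which are functions of the two sums at the new point. We do not claim a closed form for this step.

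Proposition 2 also applies to nonsmooth problems.

**Corollary 1.** *Let Assumptions 1 and 3 hold. Let $f$ be closed, proper, and convex with $\operatorname{dom}f\cap\mathcal U\ne\varnothing$, and let $\gamma_k>0$ with $\sum_k\gamma_k=\infty$. For every $x^0\in\mathcal U$, the iterates $x^{k+1}=\operatorname{argmin}\{\gamma_kf+D(\cdot,x^k)\}$ converge to a minimizer of $f$ over $\mathcal X$.*

**Proof.** Optimality and (1) give $\ell_{x^{k+1}}(q)-\ell_{x^k}(q)\ge\gamma_k(f(x^{k+1})-f(q))$. The values $f(x^k)$ are nonincreasing, and $\ell_{x^k}(q)\le\varphi(q)<\infty$ for $q\in\mathcal U$. Hence $f(x^k)\to\inf_{\mathcal U}f=\min_{\mathcal X}f$. Apply Proposition 2 with $\mathcal S=\operatorname{argmin}_{\mathcal X}f$. □

### 3.3. Monotone games with a binding constraint

By (5), the curvature of $\varphi$ grows in all directions near the boundary. When a constraint has a nonzero multiplier, this makes cocoercivity unnecessary.

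**Theorem 2.** *Let Assumptions 1 and 3 hold with $\min_{\mathcal X}g>1$. Let $F$ be continuous and monotone on $\mathcal X$, and suppose that $F(p)\ne0$ for some $p\in\mathcal X^\star$. If*
$$0<\gamma\le\|F(p)\|\big/\max\nolimits_{\mathcal X}\|F\|^2,$$
*then the sequence generated by Algorithm 1 converges to $x^\star$ for every $x^0\in\mathcal U$.*

**Proof.** See Appendix C. □

**Remark 3.** In a zero-sum matrix game, a pure strategy that no equilibrium uses is strictly suboptimal at some equilibrium [13]. Theorem 2 therefore covers every such game without a fully mixed equilibrium. By comparison, under continuous-time regularized learning with the finite, agent-separable regularizers of [11], only strict equilibria are asymptotically stable.

The condition $F(p)\neq0$ cannot simply be deleted. If $F$ is the rotation by $\pi/2$ on the unit disc, then (1) shows that $D(0,x^k)$ is nondecreasing, although $0$ is the only solution.

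## 4. Limits of separable Legendre functions

The distributed scheme of [1] uses a sum of local Legendre functions and local step sizes. Without projections, it reads
$$\nabla\varphi_i(x_i^{k+1})=\nabla\varphi_i(x_i^k)-\gamma_i\nabla_{x_i}J_i(x^k).\tag{8}$$
Theorem 1 has no counterpart for (8), even when the agents have identical costs. Consider the truncated cone
$$\mathcal K:=\{(r,v)\in\mathbb R\times\mathbb R^2\mid\|v\|\le r\le1\}.$$

**Theorem 3.** *Let $N=2$ and $\mathcal X=\mathcal K\times\mathcal K$. Let $\varphi_1,\varphi_2$ be any strongly convex Legendre functions with $\operatorname{int}\operatorname{dom}\varphi_i=\operatorname{int}\mathcal K$, and let $\gamma_1,\gamma_2,\beta>0$. Then there exist $x^0\in\mathcal U$ and a convex function $f:\mathbb R^6\to\mathbb R$ with $\beta$-cocoercive gradient such that the sequence generated by (8) with $J_1=J_2=f$ does not converge.*

**Proof.** See Appendix D. □

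As in the counterexamples of [6,12], the cost behaves differently at successive distances from the solution set. Here it must be adapted to arbitrary $\varphi_1$ and $\varphi_2$. If $\varphi_1$ is infinite at a boundary point, agent 1 can move agent 2 back and forth while approaching that point. If both functions are finite, the agents can pass a fixed amount of Bregman distance to each other indefinitely.

## 5. Conclusion

Every compact convex set admits a Legendre function for which the projection-free B-FB converges in all cocoercive games. For some product sets, no agent-separable strongly convex function has this property, while coupling through two scalars suffices. Our results are theoretical. The efficient distributed evaluation of the mirror step and its numerical performance remain to be studied.

## Appendix A. Proof of Proposition 1

*Existence of $\rho$:* Extend $d$ to $\mathbb R^n$ by $d(x)=\min_{\|u\|=1}\max_{q\in\mathcal X}\langle u,q-x\rangle$, which is concave and 1-Lipschitz. Let $\zeta$ be a smooth even probability density supported in the ball of radius $1/2$, and set
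$$H(x,t):=\int d(x+tv)\zeta(v)\,\mathrm dv.$$
This function is jointly concave, smooth for $t>0$, and $\frac12$-Lipschitz in $t$. By Jensen's inequality, $H(x,t)\le H(x,0)=d(x)$.

The equation $t=H(x,t)$ thus has a unique solution $\rho(x)$, and $\frac23d\le\rho\le d$ on $\mathcal X$. The hypograph of $\rho$ is the convex set $\{(x,t)\mid t\le H(x,t)\}$, so $\rho$ is concave. It is smooth on $\mathcal U$ by the implicit function theorem. A small multiple of it satisfies (3).

*Convexity:* Concavity of $\rho$ gives $\nabla^2L\succeq\nabla L\nabla L^\top$. For $b:=gL$ and $h\in\mathbb R^n$, we obtain from (3) that
$$h^\top\nabla^2b\,h\ge\sigma L\|h\|^2+2\langle\nabla g,h\rangle\langle\nabla L,h\rangle+g\langle\nabla L,h\rangle^2\ge\Big(\sigma L-\frac{\|\nabla g\|^2}{g}\Big)\|h\|^2\ge\|h\|^2.$$
Since $\varphi=e^b\ge1$,
$$\varphi(q)\ge\varphi(x)\big(1+b(q)-b(x)\big)\ge\ell_x(q)+\tfrac12\varphi(x)\|q-x\|^2,$$
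which is (5). Finally, $\varphi\to\infty$ at the boundary of $\mathcal U$. Hence $\varphi$ is closed, its gradient blows up at the boundary, and $\varphi-\langle y,\cdot\rangle$ has a unique minimizer in $\mathcal U$ for every $y$. □

## Appendix B. Proofs of Proposition 2 and Theorem 1

We write $\ell_k=\ell_{x^k}$, $g_k=g(x^k)$, and similarly $\rho_k,L_k,\varphi_k,W_k$. The symbols $c,C$ denote positive constants independent of $k$. Note that $W_k\to\infty$ if and only if $\rho_k\to0$.

*Consequences of Lemma 1:* Dividing (6) by $L_k$ shows that, for $q\in\mathcal X$,
$$\rho_k\to0\ \text{ and }\ \ell_k(q)\ge-o(W_k)\quad\Longrightarrow\quad\limsup_k\Big(g_k+\frac\sigma2\|x^k-q\|^2\Big)\le g(q).\tag{B.1}$$
For fixed $q\in\mathcal U$, inequality (7) and the fact that $\rho L\to0$ at the boundary give
$$\ell_x(q)\le-c\,\varphi(x)/\rho(x)\quad\text{whenever }\rho(x)\text{ is small enough}.\tag{B.2}$$
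Along Algorithm 1, $\ell_k(q)\ge-\|y^k\|\operatorname{diam}\mathcal X$ and $\|y^k\|=O(k)$. Hence, for some $C\ge1$ and all $k\ge1$,
$$\rho_k^{-(1+g_k)}\le Ck,\qquad W_k\le(Ck)^{g_k/(1+g_k)}\ln(Ck).\tag{B.3}$$

*Proof of Proposition 2:* Suppose that $p\in\mathcal S\cap\mathcal U$. Since $\ell_k(p)\ge\ell_0(p)$, (B.2) shows that every cluster point $z$ lies in $\mathcal U$. The sequence $D(z,x^k)=\varphi(z)-\ell_k(z)$ is nonincreasing and tends to zero along a subsequence. By (5), $x^k\to z$.

If $\mathcal S\cap\mathcal U=\varnothing$, then $\rho_k\to0$. Let $q$ minimize $g$ over $\mathcal S$. By (B.1), each cluster point $z$ satisfies $g(z)+\frac\sigma2\|z-q\|^2\le g(q)\le g(z)$. Thus $z=q$. □

We now prove Theorem 1.

*Monotonicity of the tangents:* Fix $p\in\mathcal X^\star$, and let $s=\|x^{k+1}-x^k\|$ and $t=\|F(x^k)-F(p)\|$. By (1), (5), and cocoercivity,
$$\ell_{k+1}(p)-\ell_k(p)\ge\tfrac12s^2-\gamma st+\gamma\beta t^2+\gamma\langle F(p),x^{k+1}-p\rangle.$$
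The quadratic form in $(s,t)$ is positive definite because $\gamma<2\beta$. Therefore,
$$\ell_{k+1}(p)-\ell_k(p)\ge R_p(x^k,x^{k+1}),\tag{B.4}$$
where
$$R_p(x,x'):=c\|x'-x\|^2+c\|F(x)-F(p)\|^2+\gamma\langle F(p),x'-p\rangle.$$
The function $R_p$ is continuous and nonnegative on $\mathcal X\times\mathcal X$. If $R_p(x,x')=0$, then $x'=x$, $F(x)=F(p)$, and $\langle F(p),x-p\rangle=0$, which imply $x\in\mathcal X^\star$. Summing (B.4) and using (7) and (B.3) proves Remark 1.

*Bounded tangents:* If $(\ell_k(p))_k$ is bounded for some $p\in\mathcal X^\star$, then $R_p(x^k,x^{k+1})\to0$. All cluster points then lie in $\mathcal X^\star$, and Proposition 2 gives both claims. This case includes that of an interior equilibrium $p$, since $\ell_k(p)\le\varphi(p)$.

It remains to treat the case $\ell_k(x^\star)\to\infty$. Then $\rho_k\to0$ by (7). In view of (B.1) with $q=x^\star$, it suffices to prove
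$$\liminf_kg_k\ge g^\star:=g(x^\star).\tag{B.5}$$

*Length of an excursion:* Fix $\eta>0$, and call an index $k$ *low* if $g_k\le g^\star-\eta$. The compact set $\{x\in\mathcal X\mid g(x)\le g^\star-\eta\}$ does not meet $\mathcal X^\star$. So there is $\delta>0$ with $R_{x^\star}(x^k,x^{k+1})\ge\delta$ at all low indices.

For a low index $k\ge1$, let $j$ be the last index before $k$ that is not low, or $j=0$ if there is none. By (B.4) and (7),
$$\delta(k-j-1)\le\ell_k(x^\star)-\ell_0(x^\star)\le CW_k.$$
Since $F$ and $\mathcal X$ are bounded and $W_k\ge1$, it follows that
$$D(x^j,x^k)\le\langle y^j-y^k,x^j-x^k\rangle=O(k-j)=O(W_k).\tag{B.6}$$

*Variation of $g$ during an excursion:* Adding (B.6) to (7), with $x=x^k$ and $q=x^j$, gives
$$\varphi_j+g_k\varphi_k\frac{\rho_j}{\rho_k}\le C\varphi_kL_k.$$
Both terms on the left are positive. Bounding each separately and taking logarithms yields
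$$g_jL_j\le g_kL_k+\ln L_k+C,\qquad L_j\ge L_k-\ln L_k-C.$$
Let $k\to\infty$ through low indices, if there are infinitely many. Since $L_k\to\infty$, the second inequality shows that eventually $j\ne0$, so $j$ is not low. The two inequalities together give
$$g^\star-\eta<g_j\le g_k+(1+\bar g)\frac{\ln L_k+C}{L_k}=g_k+o(1).$$
At all other indices, $g_k>g^\star-\eta$ by definition. Thus $\liminf_kg_k\ge g^\star-\eta$ for every $\eta>0$, which proves (B.5). □

## Appendix C. Proof of Theorem 2

Let $m=\|F(p)\|$, $G=\max_{\mathcal X}\|F\|$, and $P_k=\sum_{j<k}\rho_j$. Statements (B.1)–(B.3) remain valid, as they do not use cocoercivity.

*Approach to the boundary:* By (1), (5), and Young's inequality, for all $q\in\mathcal X$,
$$\ell_{k+1}(q)-\ell_k(q)\ge\gamma\langle F(x^k),x^k-q\rangle-\epsilon_k,\qquad\epsilon_k:=\tfrac12\gamma^2G^2\rho_k^{g_k}\le\tfrac12\gamma m\rho_k.\tag{C.1}$$
For $x\in\mathcal X$, the point $x-d(x)F(p)/m$ lies in $\mathcal X$. Hence monotonicity and (2) give
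$$\langle F(x),x-p\rangle\ge\langle F(p),x-p\rangle\ge m\,d(x)\ge m\rho(x).$$
Summing (C.1) with $q=p$ and using (7), we get
$$P_k\le CW_k.\tag{C.2}$$
Either $P_k$ is bounded or $W_k\to\infty$. In both cases, $\rho_k\to0$, and so $W_k\to\infty$. Since $\min_{\mathcal X}g>1$, we have $\epsilon_k=o(\rho_k)$, and thus $\sum_{j<k}\epsilon_j=o(W_k)$. Summing (C.1) with $q=x^\star$ now shows that (B.1) applies to $x^\star$. In particular, $\limsup_kg_k\le g^\star$, and it again suffices to prove (B.5).

*Averages:* Let $\bar x^k=\frac1k\sum_{j<k}x^j$. Monotonicity, (C.1), (7), and (B.3) give
$$\gamma k\langle F(q),\bar x^k-q\rangle\le CW_k=o(k)\qquad\forall q\in\mathcal X.$$
By Minty's lemma, all cluster points of $(\bar x^k)$ lie in $\mathcal X^\star$. Convexity of $g$ then gives $\liminf_k\frac1k\sum_{j<k}g_j\ge g^\star$. Fix $a\in(0,g^\star)$. Since $\limsup_jg_j\le g^\star$, the indices with $g_j\ge a$ have density one.

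*Last iterate:* For these indices, (B.3) gives $\rho_j\ge(Ck)^{-1/(1+a)}$ whenever $1\le j<k$. Therefore, by (C.2) and (B.3), for large $k$,
$$c\,k^{a/(1+a)}\le W_k\le(Ck)^{g_k/(1+g_k)}\ln(Ck).$$
Taking logarithms and dividing by $\ln k$ shows that $\liminf_kg_k\ge a$. Letting $a\uparrow g^\star$ proves (B.5). □

## Appendix D. Proof of Theorem 3

Replacing $\varphi_i$ by $\varphi_i/\gamma_i$, we may assume unit step sizes. In this appendix, $\varphi(x)=\varphi_1(x_1)+\varphi_2(x_2)$, and $\xi$ is its modulus of strong convexity. Let $\kappa=\min\{\xi,1/\beta\}$, and let $r(x_i)$ be the first coordinate of $x_i$. The *run* of $f$ is the sequence $y^{k+1}=y^k-\nabla f(x^k)$, $x^k=\nabla\varphi^*(y^k)$, from a fixed initial point.

*Standard facts:* Let $f\ge0$ be convex on $\mathbb R^6$, with $\kappa$-Lipschitz gradient and a zero $p\in\mathcal X$.

- **(F1)** $f(x^k)$ decreases to $0$. Indeed, (1) and the descent lemma give $\ell_{k+1}(q)-\ell_k(q)\ge f(x^{k+1})-f(q)$. Take $q=x^k$ for monotonicity, and sum with $q\in\mathcal U$ for the limit.
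- **(F2)** $\ell_{k+1}(p)-\ell_k(p)\ge\frac12\langle\nabla f(x^k),x^k-p\rangle\ge0$. Indeed, the left side is at least $\langle\nabla f(x^k),x^k-p\rangle-\|\nabla f(x^k)\|^2/(2\xi)$, and $\nabla f$ is $(1/\xi)$-cocoercive.
- **(F3)** If $p\in\mathcal U$, the run converges to a zero of $f$ in $\mathcal U$. Indeed, (F2) bounds the coercive function $\varphi^*-\langle\cdot,p\rangle$ along $(y^k)$. So a cluster point $z$ lies in $\mathcal U$ and is a zero by (F1). Then $D(z,x^k)$ decreases to $0$ by (F2).

*Plan:* In each of the two cases below, we fix a compact set $\mathcal S\subset\mathcal X$. Call $f$ *admissible* if it is nonnegative and convex, vanishes on a neighborhood of $\mathcal S$, and has a gradient with Lipschitz constant less than $\kappa$.

We construct admissible functions $f_0=0,f_1,\dots$ and times $k_1<k_2<\cdots$. At time $k_m$ in the run of $f_m$, the coordinate $r$ of one fixed agent is alternately above $1/2$ and below $1/3$. Each $f_{m+1}-f_m$ is admissible, and the Lipschitz constant of its gradient can be made arbitrarily small.

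Finitely many iterates depend continuously on $\nabla f$ in the uniform norm on $\mathcal X$. So, if these constants decrease fast enough, $f=\lim_mf_m$ is convex with $\kappa$-Lipschitz gradient, and its run satisfies all the strict inequalities. This proves the theorem.

### D.1. One of the functions is infinite at a point of $\mathcal K$

Say $\varphi_1(z)=\infty$ with $z\in\mathcal K$. Let $\mathcal S=\{z\}\times\mathcal K$, and fix any $x^0\in\mathcal U$. Define
$$\psi(w,t):=\max_{(a,h)\in\Pi}\Big\{\langle a,w\rangle+ht-\tfrac12(\|a\|^2+h^2)\Big\},\qquad\Pi:=\{(a,h)\in\mathbb R^3\times\mathbb R\mid h\le-\tfrac14\|a\|^2\}.$$
Then $\psi\ge0$ is convex, and $\nabla\psi$ is the projection onto $\Pi$. For $t\ge0$, the gradient $(a,h)=\nabla\psi(w,t)$ satisfies
$$h=-\tfrac14\|a\|^2,\qquad w=\big(1+\tfrac12(t-h)\big)a.$$
Thus, for $t\geq0$, $\psi$ vanishes exactly when $w=0$, and $\|w\|\le C\|a\|$ on bounded sets.

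*Moving agent 2:* Let $f$ be admissible, and let $t(x_2)$ be either $r(x_2)$ or $1-r(x_2)$. Consider the run of $f+\varepsilon\psi(x_1-z,t(x_2))$ for small $\varepsilon>0$. By (F1), $x_1^k\to z$. So eventually $\nabla f(x^k)=0$, and
$$y_1^{k+1}=y_1^k-\varepsilon a^k,\qquad y_2^{k+1}=y_2^k+\tfrac\varepsilon4\|a^k\|^2\nabla t,\qquad\|x_1^k-z\|\le C\|a^k\|.$$

Suppose that $\sum_k\|a^k\|^2<\infty$. Then $\|y_1^k\|=O(\sqrt k)$ and $\liminf_k\sqrt k\|x_1^k-z\|=0$. Since $\varphi_1(x_1^k)\to\infty$, the values $\varphi_1(x_1^k)+\langle y_1^k,z-x_1^k\rangle$ are unbounded above. However, by (1) for $\varphi_1$, their increments are eventually at most $\varepsilon\langle a^k,x_1^k-z\rangle\le\varepsilon C\|a^k\|^2$. This is a contradiction.

Hence $\sum_k\|a^k\|^2=\infty$. For $q\in\operatorname{int}\mathcal K$, the inequality $\langle y_2^k-\nabla\varphi_2(q),x_2^k-q\rangle\ge0$ then gives $\liminf_kt(x_2^k)\ge t(q)$. So $t(x_2^k)\to1$.

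*Truncation:* Choose a late time at which $t(x_2^k)>2/3$, and choose $\eta>0$ such that $\psi\ge2\eta$ along the run up to that time. Replace $\psi$ by $\chi\circ\psi$, where $\chi(0)=0$ and $\chi'(s)=\min\{1,(s/\eta-1)_+\}$. This leaves that part of the run unchanged. The new term vanishes near $\mathcal S$, and $\nabla(\chi\circ\psi)$ is 5-Lipschitz because $\|\nabla\psi\|^2\le2\psi$. Alternating the two choices of $t$ completes the plan.

### D.2. Both functions are finite on $\mathcal K$

*Geometry:* Let $e(\theta)=(1,\cos\theta,\sin\theta)$. Since the circle is uncountable, there is $C_0$ such that, for each $i$, infinitely many of its points satisfy $\varphi_i(e(\theta))\le C_0$. After rotating each copy of $\mathcal K$, we may assume that these angles accumulate at $0$. Call such an angle *good* for agent $i$ if $0<|\theta|<\pi$.

Let $e=e(0)$, let $I$ be the segment $[0,e]$, and let $\mathcal S=I\times I$. We identify linear functionals with vectors and define
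$$B_\theta(r,v):=r-\frac{r-v_1\cos\theta-v_2\sin\theta}{1-\cos\theta}.$$
Then $B_\theta(e)=0$ and $B_\theta(e(\theta))=1$. On $\mathcal K$, we have $B_\theta\le r\le1$, and $B_\theta$ takes negative values. By compactness, the set $\{x\in\mathcal K\mid B_\theta(x)\ge-1\}$ lies in any given neighborhood of $I$ once $|\theta|$ is small.

*Energies:* Take $u$ so negative that, for both $i$, the maximizer $p_i$ of $ur-\varphi_i$ over $I$ has $r(p_i)\le1/4$. Our costs will depend on $x$ only through functionals $B_\theta$. Hence each $y_i^k$ stays in the plane $Y=\{y\mid\langle y,e\rangle=u\}$ if it starts there. For $y\in Y$ and $x=\nabla\varphi_i^*(y)$, let
$$E_i(y):=\varphi_i^*(y)+\varphi_i(p_i)-\langle y,p_i\rangle\ge\tfrac\xi2\|x-p_i\|^2.$$
This function is convex and Lipschitz, and its derivative in the direction $B_\theta$ is $B_\theta(x)$. The minimax theorem gives $\inf_Y\varphi_i^*=\max_I(ur-\varphi_i)$, that is, $\inf_YE_i=0$. With $\omega=\min\{1,\xi/288\}$, the inequality $E_i(y)<\omega$ implies $r(x)<1/3$. By (F2), $E_1+E_2$ is nonincreasing along the run of an admissible function.

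Evaluating the supremum that defines $\varphi_i^*$ at $e(\theta)$ gives a constant $C_1\ge0$ with the following property. If $\theta$ is good, $y^\circ\in Y$, and $\langle y^\circ,e(\theta)\rangle\ge u-1$, then
$$E_i(y^\circ+sB_\theta)\ge s-C_1.\tag{D.1}$$
Let $\Delta=1+C_1$. For such $\theta$ and $y^\circ$, and for $y=y^\circ+sB_\theta$ with $s\ge0$, we claim that
$$E_i(y^\circ)<\omega\ \text{ and }\ E_i(y)-E_i(y^\circ)>\Delta\quad\Longrightarrow\quad B_\theta(x)>\tfrac12.\tag{D.2}$$
Indeed, the gain $\Gamma=E_i(y)-E_i(y^\circ)$ satisfies $\Gamma\le sB_\theta(x)$ by convexity, while (D.1) gives $s\le\Gamma+\Delta<2\Gamma$.

*Induction hypothesis:* Let $f$ be admissible, let $z$ be the limit of its run, and let $y=\nabla\varphi(z)$. Let $i'$ denote the agent other than $i$. We say that $f$ *charges agent $i$ along* $A=B_\theta$ if the following two conditions hold.

- **(a)** We have $E_{i'}(y_{i'})<\omega$ and $A(z_i)>1/2$. Moreover, $y_i\in y^\circ+\mathbb RA$ for some $y^\circ\in Y$ with $E_i(y^\circ)<\omega$ and $E_i(y_i)-E_i(y^\circ)>\Delta$.
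- **(b)** There is $\nu>0$ such that, at each $x\in\mathcal X$ with $f(x)\le\nu$, the vector $-\nabla_{x_i}f(x)$ is a nonnegative multiple of $A$. If, in addition, $x_{i'}$ is within $\nu$ of $I$, then $\nabla_{x_{i'}}f(x)=0$. If furthermore $A(x_i)\ge0$, then $\nabla f(x)=0$.

Condition (a) implies $r(z_i)>1/2$ and $r(z_{i'})<1/3$. It therefore suffices to charge the two agents alternately.

To start, choose $y^\circ,y_2^0\in Y$ with $E_1(y^\circ)<\omega$ and $E_2(y_2^0)<\omega$. Set $y_1^0=y^\circ+sB_\theta$, with $\theta$ good and small and $s$ large. By (D.1) and (D.2), $f_0=0$ charges agent 1. Let $E^0=E_1(y_1^0)+E_2(y_2^0)$.

Now suppose that $f$ charges agent 1 along $A$. We add two terms so as to charge agent 2. The other case is symmetric.

*Choice of parameters:* Let $\eta\in(0,\nu]$ be such that $f$ vanishes within distance $2\eta$ of $\mathcal S$. With $p=(p_1,p_2)$, convexity gives $\langle\nabla f(x),x-p\rangle\ge2\eta\|\nabla f(x)\|$. So (F2) yields
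$$\sum_k\|\nabla f(x^k)\|\le E^0/\eta$$
along the run of any admissible function obtained by adding admissible terms to $f$.

Choose $\theta$ good for agent 2 and so small that $|\theta|(\|y_2^0\|+E^0/\eta)\le1$ and that $\{x\in\mathcal K\mid B_\theta(x)\ge-1\}$ is within $\eta$ of $I$. Write $B=B_\theta$. The new terms will move $y_2$ only along $+B$. Since $\|e(\theta)-e\|\le|\theta|$, the runs below satisfy
$$\langle y_2^k,e(\theta)\rangle\ge u-1\qquad\forall k.\tag{D.3}$$

As $A$ takes both signs on $\mathcal K$, there is $M\ge E^0+C_1$ such that $|s|\le M$ whenever $\tilde y\in Y$, $\|\tilde y-y^\circ\|\le1$, and $E_1(\tilde y+sA)\le E^0$. Let $\delta\in(0,1/2)$ be small. The constants in the $O(\delta)$ terms below depend only on quantities fixed so far.

*First term:* Let $f'=f+\varepsilon(-B(x_2)-\delta)_+^2$. Choose $k'$ large and then $\varepsilon$ small, so that the run of $f'$ satisfies
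$$\|y^{k'}-y\|<\delta,\qquad A(x_1^{k'})>\tfrac12,\qquad f'(x^{k'})<\nu.$$
By (F1) and (b), $y_1^k$ moves only along $+A$ for $k\ge k'$. Thus $A(x_1^k)$ and $E_1$ do not decrease, and $E_2$ does not increase. The limit $z'$ and $y'=\nabla\varphi(z')$ therefore satisfy
$$A(z_1')>\tfrac12,\qquad E_1(y_1')\ge E_1(y_1)-O(\delta),\qquad E_2(y_2')\le E_2(y_2)+O(\delta),\tag{D.4}$$
and $y_1'$ is within $\delta$ of the line $y^\circ+\mathbb RA$.

*Second term:* Define
$$T(s_1,s_2):=\int_0^1\exp(6\lambda/\delta)\big((1-\lambda)s_1-\lambda s_2\big)_+^2\,\mathrm d\lambda.$$
This function is convex and positively homogeneous of degree two. Its gradient is Lipschitz, with $\partial_1T\ge0\ge\partial_2T$, and its zero set is $\{s_1\le0\le s_2\}$. If $s_2>0$ and $s_1+s_2\le3$, then
$$s_1\partial_1T+s_2\partial_2T=2T\le\delta(\partial_1T-\partial_2T).\tag{D.5}$$
This is trivial for $s_1\le0$. For $s_1>0$, substitute $\tau=\tau_0-\lambda$ with $\tau_0=s_1/(s_1+s_2)$, and use the following bound, obtained by integration by parts:
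$$\int_0^{\tau_0}\tau^2\exp(-6\tau/\delta)\,\mathrm d\tau\le\frac\delta3\int_0^{\tau_0}\tau\exp(-6\tau/\delta)\,\mathrm d\tau.$$

Let $f''=f'+\varepsilon'T(A(x_1)-\delta,\,B(x_2)+2\delta)$. Choose $k''$ large and then $\varepsilon'$ small, so that the run of $f''$ satisfies
$$\|y^{k''}-y'\|<\delta,\qquad A(x_1^{k''})>\tfrac12,\qquad f''(x^{k''})<\min\{\nu,\varepsilon\delta^2\}.$$
Take $\varepsilon'$ also so small that a step of agent 1 driven by the last term alone changes $A(x_1)$ by less than $\delta$.

For $k\ge k''$, (F1) gives $f(x^k)\le\nu$ and $B(x_2^k)>-2\delta$, so $x_2^k$ is within $\eta$ of $I$. The last term then acts only when $A(x_1^k)>\delta$. By (b) and induction, $A(x_1^k)\ge0$ and $\nabla f(x^k)=0$ for all $k\ge k''$. Consequently,
$$y_1^k=y_1^{k''}-a_kA,\qquad y_2^k=y_2^{k''}+b_kB,$$
where $a_k$ and $b_k$ are nondecreasing and start at $0$. The choice of $M$ gives $a_k\le2M$, while (D.1) and (D.3) give $b_k\le M$.

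By convexity, the decrease of $E_1+E_2$ in one step is at most
$$(a_{k+1}-a_k)A(x_1^k)-(b_{k+1}-b_k)B(x_2^k)\le3\delta\,(a_{k+1}-a_k+b_{k+1}-b_k).$$
Here we used (D.5) for the second added term and $B(x_2^k)>-2\delta$ for the first. The total decrease after time $k''$ is thus at most $9M\delta$.

*Verification of (a):* Let $z''$ be the limit and $y''=\nabla\varphi(z'')$. Since $f''(z'')=0$, we have $0\le A(z_1'')\le\delta$. Also, $y_1''=\tilde y+sA$ with $\|\tilde y-y^\circ\|\le2\delta$ and $|s|\le M$. By convexity,
$$E_1(y_1'')\le E_1(\tilde y)+sA(z_1'')\le E_1(y^\circ)+O(\delta).$$
Combining this with (D.4) and the bound on the total decrease gives
$$E_2(y_2^{k''})\le E_2(y_2)+O(\delta),\qquad E_2(y_2'')-E_2(y_2^{k''})\ge E_1(y_1)-E_1(y^\circ)-O(\delta).$$
The inequalities in (a) are strict. Hence, for small $\delta$, we obtain $E_1(y_1'')<\omega$, $E_2(y_2^{k''})<\omega$, and $E_2(y_2'')-E_2(y_2^{k''})>\Delta$. By (D.2) and (D.3), $B(z_2'')>1/2$. So $f''$ satisfies (a) for agent 2, with base point $y_2^{k''}$.

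*Verification of (b):* Choose $0<\nu''<\min\{\eta,\varepsilon\delta^2\}$ such that $A\le\delta$ within distance $\nu''$ of $I$. Let $x\in\mathcal X$ with $f''(x)\le\nu''$. Then $f(x)\le\nu$ and $B(x_2)>-2\delta$, so $x_2$ is within $\eta$ of $I$ and $\nabla_{x_2}f(x)=0$. Thus $-\nabla_{x_2}f''(x)$ is a nonnegative multiple of $B$.

If, in addition, $x_1$ is within $\nu''$ of $I$, then $f$ and the term with $T$ vanish at $x$, and so do their gradients. The remaining term does not depend on $x_1$, and its gradient vanishes when $B(x_2)\ge0$.

Hence $f''$ charges agent 2 along $B$. Since $\varepsilon$ and $\varepsilon'$ can be taken arbitrarily small, the plan is complete. □
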